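# Resonance as a source of solutions: a generic alternative for linear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality in $\mathbb R^n$ defined by a matrix $M$, a vector $q$ and a proper convex lower semicontinuous function $\Phi$. Addi, Brogliato and Goeleven proved solvability for all $q$ when $\Phi$ has closed domain and a segment of semi-complementarity problems has only trivial solutions. We replace these assumptions by a weaker degree condition along one sequence of scales. It gives solvability that is stable under continuous perturbations of sufficiently small linear growth. For each fixed $\Phi$, and outside a closed nowhere dense set of matrices, the condition is also necessary for stable solvability. Outside the same set, failure of the linear a priori bound forces an unbounded solution set for every $q$. These generic statements also hold within the symmetric matrices.

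## 1 Introduction

This paper concerns the following problem: find $u\in\mathbb R^n$ such that
$$\langle Mu+q,v-u\rangle+\Phi(v)-\Phi(u)\ge0,\qquad\forall v\in\mathbb R^n. \tag{1}$$
Here $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$, and $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, with domain $D(\Phi)$. Addi, Brogliato and Goeleven [1] associate with (1) the semi-complementarity problem
$$z\in\overline{D(\Phi)}_\infty,\qquad Mz\in D(\Phi_\infty)^*,\qquad\langle Mz,z\rangle\le0. \tag{2}$$
Their asymptotic continuation principle [1, Theorem 1] assumes that $D(\Phi)$ is closed and that (2) has only the zero solution for every matrix on the segment from $I$ to $M$. It concludes that (1) is solvable for all $q$.

When $\Phi$ is an indicator function, the segment condition can be weakened to triviality of (2) at $M$ together with a nonzero index. See Gowda and Sossa [8], who also treat nonlinear homogeneous leading terms. Other sufficient conditions based on recession analysis appear in [1, 7, 11].

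The principle of [1] and the index theorem of [8] both exclude *resonance*, that is, the existence of $w_k\in\partial\Phi(u_k)$ with
$$\|u_k\|\to\infty,\qquad Mu_k+w_k=o(\|u_k\|). \tag{3}$$

Our first contribution is an existence principle that allows resonance (Theorem 1). It contains [1, Theorem 1] and the linear case of the index theorem of [8]. It also gives *stable* solvability: $q$ may be replaced by any continuous map of sufficiently small linear growth.

Our second and main contribution is that this principle is generically exact, with no further assumption on $\Phi$ (Theorem 3). For each $\Phi$ there is an open dense set of matrices on which exactly one of the following holds.

1. There is no resonance, an integer index is nonzero, and the solution set is nonempty and compact for every $q$.
2. There is no resonance, the index is zero, and for every $q$ some compactly supported continuous perturbation removes all solutions.
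3. There is resonance, and the solution set is unbounded for every $q$.

Thus resonance generically implies existence. We also determine exactly the closure of the set of stably solvable matrices. Both results hold in the space of all matrices and in the space of symmetric matrices.

## 2 Mathematical Tools

We write $B_r$ and $S_r$ for the open ball and the sphere of radius $r$ about $0$. The symbol $\mathcal M$ denotes either $\mathbb R^{n\times n}$ or its subspace of symmetric matrices, each with its own topology and Lebesgue measure. For $z\ne0$ and $\xi\in\mathbb R^n$, the symmetric matrix
$$N(z,\xi)=\frac{\xi z^T+z\xi^T}{\|z\|^2}-\frac{\langle\xi,z\rangle zz^T}{\|z\|^4} \tag{4}$$
maps $z$ to $\xi$.

• **[Recession tools]** See [16]. The dual of a cone $K$ is $K^*=\{w:\langle w,v\rangle\ge0\ \forall v\in K\}$. The recession cone $C_\infty$ of a nonempty closed convex set $C$ consists of the limits of $u_k/t_k$ with $u_k\in C$ and $t_k\to\infty$. The recession function is $\Phi_\infty(e)=\sup_{u\in D(\Phi)}\{\Phi(u+e)-\Phi(u)\}$.

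• **[Proximation operator]** The map $P=(\mathrm{id}+\partial\Phi)^{-1}$ sends $y$ to the minimizer of $\Phi+\frac12\|\cdot-y\|^2$. It is the gradient of a $C^1$ function and satisfies
$$\|P(y)-P(y')\|^2\le\langle P(y)-P(y'),y-y'\rangle;$$
see [12]. The projection onto a closed convex cone $K$ is denoted by $P_K$.

• **[Asymptotic proximation operators]** For $t>0$ set $P^t(y)=P(ty)/t$. This is the proximation operator of $t^{-2}\Phi(t\,\cdot)$. Let $\mathcal J(\Phi)$ be the set of locally uniform limits of sequences $P^{t_k}$ with $t_k\to\infty$. By the Arzelà–Ascoli theorem, every such sequence has a convergent subsequence. Each $J\in\mathcal J(\Phi)$ is nonexpansive, and
$$J(0)=0,\qquad\langle J(y),y-J(y)\rangle\ge0. \tag{5}$$
A locally uniform limit of continuous gradients is a gradient, so $J'(y)$ is symmetric wherever it exists.

• **[Brouwer degree]** Besides the solution, additivity, excision and homotopy properties, we use the following classical facts about continuous maps [3, 9].

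**P1.** If $F(y)=0$ and $F'(y)$ exists and is invertible, then $y$ is an isolated zero of index $\operatorname{sign}\det F'(y)$.

**P2 (Borsuk).** An odd map without zeros on $S_r$ has odd degree on $B_r$.

**P3 (Hopf).** If $W$ is bounded, open and convex and $\deg(F,W,0)=0$, then $F|_{\partial W}$ extends continuously to $\overline W$ without zeros.

**P4 (Commutativity).** Let $\varphi:X\to Y$ and $\psi:Y\to X$ be maps between finite-dimensional affine spaces. If $\psi\circ\varphi$ has a compact fixed point set, then so does $\varphi\circ\psi$, and $\mathrm{id}-\psi\circ\varphi$ and $\mathrm{id}-\varphi\circ\psi$ have the same degree on large balls.

• **[Lipschitz maps]** See [4]. A locally Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set. Its image is null if the target has larger dimension than the source. In equal dimensions, it maps null sets, and the set where its derivative is singular, to null sets.

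These facts give a standard form of parametric transversality.

**Proposition 1** *Let $O$ be an open subset of an $m$-dimensional sphere and let $Z\subset O$ be null. Let $G_\mu(y)=a(y)+b(y)\mu\in\mathbb R^k$ for $\mu\in\mathbb R^p$, where $a,b$ are locally Lipschitz on $O$ and every matrix $b(y)$ is surjective.*

*a) If $m<k$, then $G_\mu$ has no zero for almost every $\mu$.*

*b) If $m=k$, then for almost every $\mu$, each zero of $G_\mu$ lies outside $Z$ and $G_\mu$ has an invertible derivative there.*

**Proof:** Cover $O$ by countably many charts on each of which a fixed $k\times k$ block $b_1$ of $b$ is invertible. Splitting $\mu=(\mu_1,\mu_2)$ accordingly gives
$$G_\mu(y)=b_1(y)\big(\mu_1-h(y,\mu_2)\big)$$
with $h$ locally Lipschitz. Thus $G_\mu(y)=0$ means $\mu=\Theta(y,\mu_2):=(h(y,\mu_2),\mu_2)$.

In case a), the image of $\Theta$ is null. In case b), discard the image of the points where $y\in Z$ or where $\Theta'$ is undefined or singular. This image is null. At a zero of any remaining $G_\mu$, the derivative is $-b_1\,\partial_yh$, which is invertible. □

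## 3 Stably Solvable Variational Inequalities

Throughout, $\Phi$ is proper, convex and lower semicontinuous. Its domain need not be closed. For a continuous map $g:\mathbb R^n\to\mathbb R^n$ we consider

**VI$(M,g,\Phi)$:** find $u\in D(\Phi)$ such that
$$\langle Mu+g(u),v-u\rangle+\Phi(v)-\Phi(u)\ge0,\qquad\forall v\in\mathbb R^n.$$
Equivalently, $-Mu-g(u)\in\partial\Phi(u)$. The solution set $SOL(M,g,\Phi)$ is closed. We put
$$[g]=\limsup_{\|u\|\to\infty}\frac{\|g(u)\|}{\|u\|}.$$

For any map $J:\mathbb R^n\to\mathbb R^n$, set
$$F_{M,J}(y)=MJ(y)+y-J(y).$$
When $J$ is a projection, this is Robinson's normal map [15]. The zeros $y$ of
$$G=F_{M,P}+g\circ P \tag{6}$$
correspond to the solutions $u$ through $u=P(y)$ and $y=u-Mu-g(u)$.

### 3.1 Special classes of couples $(M,\Phi)$

• $\mathbf{SQ}_n$ is the class of *stably solvable* couples: there is $\varepsilon>0$ such that $SOL(M,g,\Phi)\neq\emptyset$ whenever $[g]<\varepsilon$.

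• $\mathbf{UQ}_n\subset\mathbf{SQ}_n$ is the class for which there is $\varepsilon>0$ such that $SOL(M,g,\Phi)$ is unbounded whenever $[g]<\varepsilon$.

• $\mathbf{NR}_n$ is the class of *nonresonant* couples, which admit no sequence (3). Equivalently,
$$m(M):=\liminf_{\|u\|\to\infty}\frac{\operatorname{dist}(-Mu,\partial\Phi(u))}{\|u\|}>0,$$
where the distance to the empty set is $+\infty$.

**Remark 1** The class $\mathbf{SQ}_n$ is a version, with a positive margin, of the stable solvability of Furi, Martelli and Vignoli [6]. Taking $g(u)=(M'-M)u+q$ shows that it gives solvability of (1) for all $q$ and all $M'$ near $M$.

**Definition 1** *The set of asymptotic degrees $\operatorname{Deg}(M,\Phi)$ consists of the integers $\deg(F_{M,J},U,0)$, where $J\in\mathcal J(\Phi)$ and $U$ is a bounded open set with $0\in U$ and $0\notin F_{M,J}(\partial U)$.*

**Proposition 2** *a) The matrices $M$ with $(M,\Phi)\in\mathbf{NR}_n$ form an open set. For such $M$, the set $SOL(M,g,\Phi)$ is compact whenever $[g]<m(M)$.*

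*b) $(M,\Phi)$ is resonant if and only if $F_{M,J}(y)=0$ for some $J\in\mathcal J(\Phi)$ and $y\ne0$.*

*c) If $d\in\operatorname{Deg}(M,\Phi)$, then $d\in\operatorname{Deg}(M',\Phi)$ for all $M'$ near $M$.*

*d) Given $J\in\mathcal J(\Phi)$ and $r>0$, the matrices $M\in\mathcal M$ for which $F_{M,J}$ has a zero on $S_r$ form a closed null subset of $\mathcal M$.*

*e) If $(M,\Phi)\in\mathbf{NR}_n$, then $\operatorname{Deg}(M,\Phi)$ has exactly one element.*

**Proof:** a) We have $m(M')\ge m(M)-\|M'-M\|$. Every solution satisfies $\operatorname{dist}(-Mu,\partial\Phi(u))\le\|g(u)\|$.

b) Given (3), put $t_k=\|u_k\|$ and $y_k=(u_k+w_k)/t_k$. Then $(y_k)$ is bounded and $P^{t_k}(y_k)=u_k/t_k$. Along a subsequence, $y_k\to y$ and $P^{t_k}\to J$. Hence $F_{M,J}(y)=0$ and $\|J(y)\|=1$, so $y\neq0$.

Conversely, a zero $y\ne0$ satisfies $y=(I-M)J(y)$, so $J(y)\ne0$. If $P^{t_k}\to J$, then $u_k=P(t_ky)$ and $w_k=t_ky-u_k$ satisfy (3).

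c) The degree is unchanged by uniformly small perturbations.

d) Closedness follows from compactness of $S_r$. Zeros on $S_r$ have $J(y)\ne0$, and at such points $M\mapsto MJ(y)$ is onto by (4). Apply Proposition 1 a).

e) By b), each $F_{M,J}$ vanishes only at $0$, so we may take $U=B_1$. For all large $t$, the map $F_{M,P^t}$ has no zero on $S_1$, since otherwise a limit would contradict b). By homotopy in $t$, its degree on $B_1$ is eventually constant. This constant is the degree of every limit $F_{M,J}$. □

We denote the integer in e) by $\operatorname{ind}(M,\Phi)$. By a) and c), it is locally constant in $M$.

• $\mathbf Z_n$ is the class of nonresonant couples of index zero.

### 3.2 The asymptotic degree principle

**Theorem 1** *a) If $\operatorname{Deg}(M,\Phi)$ contains a nonzero integer, then $(M,\Phi)\in\mathbf{SQ}_n$.*

*b) If it contains two different integers, then $(M,\Phi)\in\mathbf{UQ}_n$.*

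**Proof:** Let $d=\deg(F_{M,J},U,0)$ be an asymptotic degree, with $P^{t_k}\to J$. Put
$$\alpha=\min_{\partial U}\|F_{M,J}\|>0,\qquad\beta=\max_{y\in\overline U}\|y\|.$$
If $[g]<\alpha/\beta$, there are $\varepsilon'<\alpha/\beta$ and $c$ such that $\|g(u)\|\le\varepsilon'\|u\|+c$ for all $u$. Since $\|J(y)\|\le\|y\|$, the map (6) satisfies
$$\limsup_{k\to\infty}\ \max_{y\in\overline U}\big\|t_k^{-1}G(t_ky)-F_{M,J}(y)\big\|\le\varepsilon'\beta<\alpha.$$
Therefore
$$\deg(G,t_kU,0)=d\quad\text{for all large }k. \tag{7}$$
This proves a).

For b), take $[g]$ small enough that (7) holds for both integers. If the zero set of $G$ were bounded, both sequences of open sets would eventually contain it. Excision would then make the two integers equal. So the zero set is unbounded, and the relation $y=u-Mu-g(u)$ shows that the solution set is unbounded. □

**Remark 2** Conditions imposed along a sequence of scales are familiar from variational problems with oscillating potentials [13, 14]. Here $M$ need not be symmetric, so the problem need not have a potential.

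### 3.3 Zero index and loss of solvability

The next result adapts Hopf's extension theorem to our setting. The perturbation must depend on $u$ alone, although $\partial\Phi$ may be multivalued and locally unbounded.

**Theorem 2** *Let $(M,\Phi)\in\mathbf Z_n$. For every $q$ there is a continuous compactly supported map $h$ with $SOL(M,q+h,\Phi)=\emptyset$. In particular, $(M,\Phi)\notin\mathbf{SQ}_n$.*

**Proof:** We work in the affine hull $X$ of $D(\Phi)$. Let $C$ be the interior of $D(\Phi)$ in $X$, and fix $a\in C$. Define $f_0:X\to D(\Phi)$ by
$$f_0(u)=P(u-Mu-q).$$
Its fixed point set is $SOL(M,q,\Phi)$, which is compact. By (7) and P4, $\deg(\mathrm{id}-f_0,B,0)=0$ for a large open ball $B$ of $X$ containing $a$ and all fixed points. In particular, $\dim X\ge1$. The inequality $\Phi(P(y))\le\Phi(a)+\frac12\|a-y\|^2$ shows that $\Phi\circ f_0$ is bounded above on bounded sets.

We first move the fixed points into $C$. Let $\eta:X\to[0,1]$ be continuous, with compact support $E$, and equal to $1$ on $\overline B$. On the compact set $E\setminus B$, the quantity $\|u-f_0(u)\|$ has a positive minimum. So for small $\delta\in(0,1)$, none of the maps
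$$(1-s\eta)f_0+s\eta a,\qquad0\le s\le\delta,$$
has a fixed point outside $B$. Let $f_1$ be the map with $s=\delta$. Then $f_1(\overline B)\subset C$, so its fixed points form a compact subset of $B\cap C$. Choose a nonempty open convex set $W$ containing them, with $\overline W\subset B\cap C$. Homotopy and excision give $\deg(\mathrm{id}-f_1,W,0)=0$.

We now remove the fixed points. By P3 there is a continuous nowhere vanishing map $p:\overline W\to X-a$ equal to $\mathrm{id}-f_1$ on $\partial W$. For $\kappa\in(0,1)$, set $f=f_1$ outside $W$, and on $\overline W$ set
$$f(u)=u-\max\{\kappa,\,1-\operatorname{dist}(u,\partial W)/\kappa\}\,p(u).$$
For small $\kappa$ we have $f(\overline W)\subset C$. Indeed, within distance $\kappa$ of $\partial W$, both $u$ and $u-p(u)$ lie in $C$. Elsewhere $f(u)=u-\kappa p(u)$, and $\overline W$ is compact in $C$.

Thus $f:X\to D(\Phi)$ is continuous, has no fixed point, and equals $f_0$ outside $E$. Moreover, $\Phi\circ f$ is bounded above on $E$. This follows on $\overline W$ from continuity of $\Phi$ on $C$, and on $E\setminus W$ from convexity.

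Choose a continuous compactly supported $\chi\ge0$ on $X$ with $\chi=1$ on $E$. For $\lambda>0$, put $h(u)=\lambda\chi(u)(u-f(u))$ on $X$, and extend $h$ continuously to $\mathbb R^n$ with compact support. For $u\in D(\Phi)$ and $v=f(u)$, the left side of VI$(M,q+h,\Phi)$ equals
$$\Big[\langle Mu+q,f(u)-u\rangle+\Phi(f(u))-\Phi(u)\Big]-\lambda\chi(u)\|u-f(u)\|^2. \tag{8}$$

Outside $E$, the inclusion $u-Mu-q-f_0(u)\in\partial\Phi(f_0(u))$ bounds the bracket by $-\|u-f_0(u)\|^2<0$. On $E\cap D(\Phi)$ the bracket is bounded above, because $\Phi$ is bounded below on bounded sets. Also, $\|u-f(u)\|$ has a positive minimum on $E$. For large $\lambda$, expression (8) is therefore negative for every $u\in D(\Phi)$. □

### 3.4 Resonance and solvability conditions

The central step is that the asymptotic degrees cannot be constant near a resonant matrix.

**Proposition 3** *Let $\mathcal U$ be an open subset of $\mathcal M$ containing a matrix $M_0$ such that $(M_0,\Phi)$ is resonant. Then $\bigcup_{M\in\mathcal U}\operatorname{Deg}(M,\Phi)$ contains two different integers.*

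**Proof:** Choose $J\in\mathcal J(\Phi)$ such that $F_{M_0,J}$ has a nonzero zero, and write $F_M=F_{M,J}$. The set
$$\Omega=\{y\ne0:\ F_M(y)=0\text{ for some }M\in\mathcal U\}$$
is nonempty, and $J\ne0$ on $\Omega$. It is also open. Indeed, if $F_M(y)=0$ and $y'$ is near $y$, then $M'=M-N(J(y'),F_M(y'))$ is near $M$ and $F_{M'}(y')=0$.

*Step 1: the generic kernel.* Let $J$ be differentiable at $y_0\in\Omega$. Put $z=J(y_0)$ and $Q=J'(y_0)$, and let $\Pi$ be the orthogonal projection onto $z^\perp$. The affine space
$$\mathcal A=\{M\in\mathcal M:Mz=z-y_0\}$$
meets $\mathcal U$. Set $L_M=F_M'(y_0)=MQ+I-Q$. We claim that for almost every $M\in\mathcal A$,
$$\ker L_M=\begin{cases}\{0\}&\text{if }Qy_0\ne z,\\ \mathbb Ry_0&\text{if }Qy_0=z.\end{cases} \tag{9}$$
(For $n=1$, the space $\mathcal A$ is a point and the claim concerns that point.)

Consider the symmetric matrices $M_\lambda=N(z,z-y_0)+\lambda\Pi\in\mathcal A$. We have $QL_{M_\lambda}=T+\lambda Q\Pi Q$, where $T$ is symmetric and independent of $\lambda$. If $L_{M_\lambda}h=0$ and $L_{M_\mu}h'=0$, it follows that
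$$(\lambda-\mu)\langle\Pi Qh,\Pi Qh'\rangle=0.$$
The subspaces $\Pi Q\ker L_{M_\lambda}$, $\lambda\in\mathbb R$, are thus mutually orthogonal, so one of them is $\{0\}$.

For that $\lambda$, every $h\in\ker L_{M_\lambda}$ satisfies $Qh=sz$ for some scalar $s$. Hence $h=(I-M_\lambda)Qh=sy_0$, and $s(Qy_0-z)=0$. Conversely, if $Qy_0=z$, then $L_My_0=0$ for every $M\in\mathcal A$. So (9) holds at $M_\lambda$, and the rank there is maximal over $\mathcal A$. Minors are polynomials in $M$, which proves the claim.

*Step 2: a nondegenerate zero.* Suppose that $J'(y_0)y_0\ne J(y_0)$ at some differentiability point $y_0\in\Omega$. By (9) and P1, there are $M\in\mathcal U$ and an open ball $V$ about $y_0$ with $0\notin\overline V$ and $\deg(F_M,V,0)=\pm1$.

Choose $\rho>0$ with $\overline{B_\rho}\cap\overline V=\emptyset$. By Proposition 2 d), a small change of $M$ removes all zeros on $S_\rho$ and preserves the degree on $V$. The degrees on $B_\rho$ and $B_\rho\cup V$ then differ, and we are done.

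We may therefore assume that
$$J'(y)y=J(y)\quad\text{at every differentiability point }y\in\Omega. \tag{10}$$

*Step 3: isolating a line of zeros.* Call $y$ *regular* if $J$ is differentiable at $\pm y$ and
$$J(-y)=-J(y)\ \Longrightarrow\ J'(-y)=J'(y).$$
Almost every $y$ is regular, because the derivative of $y\mapsto J(y)+J(-y)$ vanishes almost everywhere on its zero set. Using polar coordinates, choose $r>0$ such that $S_r$ meets $\Omega$ and almost every point of $S_r$ is regular. Fix a regular point $y_0\in S_r\cap\Omega$, and use the notation of Step 1. Put
$$O=\{y\in S_r:\Pi J(y)\ne0\}.$$
We claim that $F_M$ has no zero in $O$ for almost every $M\in\mathcal A\cap\mathcal U$. For $n=1$ the set $O$ is empty, so let $n\ge2$.

Suppose first that $\mathcal M=\mathbb R^{n\times n}$. For $y\in O$, the vectors $z$ and $J(y)$ are independent, so $M\mapsto F_M(y)$ maps $\mathcal A$ onto $\mathbb R^n$. Proposition 1 a) gives the claim.

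Suppose now that $\mathcal M$ is the space of symmetric matrices. For $y\in O$ and $\xi\in z^\perp$, the matrix $N(\Pi J(y),\xi)$ sends $z$ to $0$ and $J(y)$ to $\xi$. Hence $M\mapsto\Pi F_M(y)$ maps $\mathcal A$ onto $z^\perp$. The remaining component
$$\gamma(y):=\langle z,F_M(y)\rangle=\langle z,y\rangle-\langle y_0,J(y)\rangle$$
does not depend on $M\in\mathcal A$.

Let $Z$ consist of the nonregular points of $O$ and of the zeros of $\gamma$ in $O$ at which its derivative along $S_r$ is nonzero. This set is null in $S_r$. Apply Proposition 1 b) to $\Pi F_M$. For almost every $M\in\mathcal A\cap\mathcal U$, any zero $y\in O$ of $F_M$ lies outside $Z$, and $\Pi F_M'(y)$ maps $y^\perp$ onto $z^\perp$. Since $\gamma(y)=0$ and $y\notin Z$, we also have $F_M'(y)y^\perp\subset z^\perp$. Thus
$$F_M'(y)\,y^\perp=z^\perp.$$
On the other hand, $y\in\Omega$. Symmetry of $M$ and $J'(y)$, together with (10), gives
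$$F_M'(y)^TJ(y)=J'(y)(M-I)J(y)+J(y)=-J'(y)y+J(y)=0.$$
So $J(y)$ is orthogonal to $z^\perp$, which contradicts $y\in O$. The claim follows.

Fix $M\in\mathcal A\cap\mathcal U$ satisfying both this claim and (9). A zero $y\in S_r$ of $F_M$ has $J(y)=sz$ for some $s$, so $y=(I-M)J(y)=sy_0$ and $s=\pm1$. The only zeros on $S_r$ are therefore $y_0$ and possibly $-y_0$. If $-y_0$ is a zero, then $J(-y_0)=-z$, and regularity gives $J'(-y_0)=Q$.

*Step 4: the jump of the degree.* By (9) and (10), $\ker L_M=\mathbb Ry_0$. Choose $\xi$ outside the range of $L_M$, put $N=N(z,\xi)$, and define
$$H(y)=F_M(y)+(\|y\|-r)NJ(y).$$
On $S_r$, the maps $H$ and $F_M$ have the same zeros. At $y_0$,
$$H'(y_0)=L_M+r^{-1}\xi y_0^T.$$
This matrix is invertible: a vector in its kernel must be orthogonal to $y_0$, by the choice of $\xi$, and must then lie in $\ker L_M$. If $-y_0$ is also a zero, then
$$H'(-y_0)=L_M+r^{-1}(-\xi)(-y_0)^T=H'(y_0).$$
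The two indices are then equal and cannot cancel.

These zeros are isolated by P1. By compactness, for small $\delta>0$ there are no other zeros of $H$ with $r-\delta\le\|y\|\le r+\delta$, and $M\pm\delta N\in\mathcal U$. Since $H=F_{M\pm\delta N}$ on $S_{r\pm\delta}$, additivity yields
$$\deg(F_{M+\delta N},B_{r+\delta},0)-\deg(F_{M-\delta N},B_{r-\delta},0)\in\{\pm1,\pm2\}.\qquad\square$$

**Remark 3** Howe and Stone [10] studied how the degree of the piecewise linear complementarity map depends on the matrix. Proposition 3 follows that point of view, but here $J$ need be neither piecewise linear nor homogeneous, and the resonant matrices may fill open sets.

We can now state the main result.

**Theorem 3 (Generic alternative)** *Let $\Phi$ be proper, convex and lower semicontinuous on $\mathbb R^n$. Let $\mathcal M$ be the space of all $n\times n$ matrices or of all symmetric ones.*

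*a) The closure of $\{M\in\mathcal M:(M,\Phi)\in\mathbf{SQ}_n\}$ is exactly $\{M\in\mathcal M:(M,\Phi)\notin\mathbf Z_n\}$.*

*b) There is an open dense set $\mathcal O\subset\mathcal M$, depending on $\Phi$ and containing all nonresonant matrices of $\mathcal M$, such that each $M\in\mathcal O$ satisfies exactly one of the following.*

- *(I) $(M,\Phi)\in\mathbf{NR}_n\setminus\mathbf Z_n$, and $SOL(M,g,\Phi)$ is nonempty and compact whenever $[g]$ is sufficiently small.*
- *(II) $(M,\Phi)\in\mathbf Z_n$, and for every $q$ there is a continuous compactly supported $h$ with $SOL(M,q+h,\Phi)=\emptyset$.*
- *(III) $(M,\Phi)$ is resonant, and $SOL(M,g,\Phi)$ is unbounded whenever $[g]$ is sufficiently small.*

*c) For $M\in\mathcal O$,*
$$(M,\Phi)\in\mathbf{SQ}_n\iff\operatorname{Deg}(M,\Phi)\not\subset\{0\}\iff(M,\Phi)\notin\mathbf Z_n.$$

**Proof:** a) The matrices with $(M,\Phi)\in\mathbf Z_n$ form an open set, and none is stably solvable by Theorem 2. Nonresonant matrices of nonzero index are stably solvable by Theorem 1. By Proposition 3, every neighbourhood in $\mathcal M$ of a resonant matrix contains a matrix with a nonzero asymptotic degree, to which Theorem 1 applies.

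b) Let $\mathcal O$ consist of the matrices in $\mathcal M$ that are nonresonant or have at least two asymptotic degrees. It is open by Proposition 2 a) and c).

Suppose that a nonempty open set $\mathcal U\subset\mathcal M$ misses $\mathcal O$. Every matrix in $\mathcal U$ is then resonant and has at most one asymptotic degree. By Proposition 2 d), some matrix in $\mathcal U$ has an asymptotic degree $d$. By Proposition 2 c), $\operatorname{Deg}(M,\Phi)=\{d\}$ throughout a neighbourhood of that matrix. This contradicts Proposition 3, so $\mathcal O$ is dense.

The conclusions in (I)–(III) follow from Proposition 2 a) and Theorems 1 and 2.

c) All three conditions hold in cases (I) and (III), and all three fail in case (II). □

**Remark 4** An exceptional set is unavoidable in b). For $\Phi=0$, the resonant matrices are the singular ones, and for them (1) has no solution for some $q$.

### 3.5 Semi-complementarity and solvability conditions

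Let $\mathcal B(M,\Phi)$ be the solution set of (2).

**Corollary 1** *Suppose that $\mathcal B(M,\Phi)=\{0\}$. Then $(M,\Phi)\in\mathbf{NR}_n$, and*
$$\operatorname{ind}(M,\Phi)=\deg(F_{M,P_K},B_1,0)$$
*for every closed convex cone $K$ with $D(\Phi_\infty)\subset K\subset\overline{D(\Phi)}_\infty$. Case (I) holds if this integer is nonzero. In particular, it holds under either of the following additional assumptions:*

*a) $\mathcal B((1-t)I+tM,\Phi)=\{0\}$ for all $t\in[0,1]$;*

*b) $K$ can be chosen to be a linear subspace, as when $\Phi$ is finite everywhere.*

**Proof:** Let $J\in\mathcal J(\Phi)$ and $y\in\mathbb R^n$. For $e\in D(\Phi_\infty)$, the subgradient inequality gives $\langle ty-P(ty),e\rangle\le\Phi_\infty(e)$. Divide by $t$ and pass to the limit. Together with $P(ty)\in D(\Phi)$ and (5), this shows that $z=J(y)$ satisfies
$$z\in\overline{D(\Phi)}_\infty,\qquad z-y\in D(\Phi_\infty)^*,\qquad\langle z,z-y\rangle\le0. \tag{11}$$
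The point $P_K(y)$ satisfies (11) as well. These conditions are convex in $z$, so they hold for $z=J_s(y)$, where $J_s=(1-s)J+sP_K$ and $s\in[0,1]$.

If $F_{M,J_s}(y)=0$, then $Mz=z-y$, so $z\in\mathcal B(M,\Phi)$. Hence $z=0$ and $y=0$. Proposition 2 b) and homotopy give nonresonance and the index formula.

In case a), the index is constant along the segment, and it equals $1$ because $F_{I,J}=\mathrm{id}$. In case b), $F_{M,P_K}$ is an injective linear map, so its degree is $\pm1$. □

**Remark 5** Part a) recovers [1, Theorem 1] without closedness of the domain, and shows that it covers only couples of type (I) with index $1$. For indicator functions, the index criterion in Corollary 1 is the linear case of the theorem in [8].

### 3.6 Evenness and solvability conditions

**Corollary 2** *a) Suppose that $\mathcal J(\Phi)$ contains an odd map, as it does when $\Phi$ is even. Then $(M,\Phi)\in\mathbf{SQ}_n$ for all $M$ outside a closed null subset of $\mathcal M$.*

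*b) Suppose that $\mathcal J(\Phi)=\{J\}$ and $J$ is not odd. Then, for every $M$ in some nonempty open subset of $\mathcal M$, problem (1) has no solution for some $q$.*

**Proof:** a) Combine Proposition 2 d), P2 and Theorem 1.

b) Here $P^t\to J$ as $t\to\infty$. So $J$ is positively homogeneous and, being a gradient, is the gradient of $\frac12\langle J(y),y\rangle$. This function is nonnegative and not even. We can therefore choose a unit vector $e$ and $\lambda>0$ with
$$\lambda\langle J(-e),-e\rangle<1<\lambda\langle J(e),e\rangle.$$
Consequently, there are $c,c'>0$ such that
$$\lambda\langle e,P(\tau e)\rangle-\tau\ge c|\tau|-c',\qquad\forall\tau\in\mathbb R.$$

Let $M=I-\lambda ee^T+R$ with $\|R\|<\min\{1/2,c/(2\lambda)\}$, and let $u$ solve (1) with $q=se$. Put $\tau=\lambda\langle e,u\rangle-s$. Then $u=P(\tau e-Ru)$, so $\|u\|\le2\|P(0)\|+2|\tau|$. Hence
$$s=\lambda\langle e,u\rangle-\tau\ge c|\tau|-c'-\lambda\|R\|\|u\|\ge-c'-c\|P(0)\|.$$
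For smaller $s$ there is no solution. □

**Remark 6** The use of Borsuk's theorem comes from the nonlinear Fredholm alternative [5], and the mechanism in b) is that of Ambrosetti and Prodi [2]. When $\mathcal J(\Phi)=\{J\}$, the corollary says that (1) is solvable for all $q$, for almost every $M$, if and only if $J$ is odd.

## 4 Circuits with Set-valued Devices

The circuit model of [1] is
$$Ax-By_L+Du=0,\qquad y_L\in\partial\Xi(Cx),$$
where $u$ is the input and $\Xi$ is proper, convex and lower semicontinuous. If $A$ is invertible, eliminating $x$ gives problem (1) for the unknown $y_L$, with
$$M=-CA^{-1}B,\qquad q=CA^{-1}Du,\qquad\Phi=\Xi^*.$$
The domain of the Fenchel transform $\Xi^*$ need not be closed, but Section 3 still applies.

**Example 1 (Symmetric devices)** Suppose that $\Xi$ is even, as for a network of varistors. By Corollary 2 a), the circuit has an operating point for every input, provided that $M$ avoids a closed null set depending only on $\Xi$. No positivity of $M$ is needed.

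**Example 2 (Staircase diodes)** Let $\Phi(u)=\sum_{i=1}^n\varphi(u_i)$, where
$$\varphi(x)=\int_0^x2^{\lfloor\log_2s\rfloor}\,ds\quad(x\ge0),\qquad\varphi(x)=+\infty\quad(x<0).$$
Then $\partial\varphi(0)=(-\infty,0]$, $\partial\varphi(x)\subset[x/2,x]$ for $x>0$, and $\partial\varphi(2^k)=[2^{k-1},2^k]$. All three cases of Theorem 3 occur on nonempty open sets, in every dimension.

(I) For $w\in\partial\Phi(u)$ we have $\langle w,u\rangle\ge\frac12\|u\|^2$. If $\|M\|<\frac12$, the segment from $I$ to $M$ is therefore nonresonant, and the index is $1$. This includes $M=-\frac14I$. For that matrix $\mathcal B(M,\Phi)=\mathbb R_+^n$, so [1, Theorem 1] does not apply.

(II) We have $m(-2I)\ge1$, and (1) has no solution for $M=-2I$ and $q=-(1,\dots,1)^T$. The index is thus zero whenever $\|M+2I\|<1$.

(III) Suppose that all row sums of $M$ lie in $(-1,-\frac12)$. If $[g]$ is sufficiently small, then $2^k(1,\dots,1)^T$ solves VI$(M,g,\Phi)$ for all large $k$.

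## 5 Conclusions

For any proper convex lower semicontinuous function on $\mathbb R^n$, one nonzero asymptotic degree gives stable solvability. Outside a closed nowhere dense set of matrices this condition is also necessary, and resonance yields infinitely many solutions for every $q$.

The results have two limits. We have not shown that the exceptional set in Theorem 3 has measure zero for every $\Phi$. Also, the necessity statement concerns stable solvability: Theorem 2 does not assert that a constant perturbation removes all solutions.
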